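# Which private releases give consistent Bayes factors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator publishes a randomized summary of an i.i.d. sample, and analysts compute exact Bayes factors from it under priors of their own choosing. We determine when all of these Bayes factors are consistent. For any dominated release, the worst rate at which evidence is lost by a prior having the truth in its total variation support equals an asymptotic group privacy loss. All such priors win at an exponential rate against weakly separated hypotheses if and only if this loss vanishes and the release admits exponentially powerful tests. Pure differential privacy makes the loss vanish, and no strictly positive $(\varepsilon,\delta)$ profile guarantees this. For a histogram with countably infinitely many cells and fixed symmetric unimodal noise, consistency for all priors holds exactly when the tails of the noise are of exponential order. Laplace noise passes, while Gaussian and Cauchy noise fail. For log-concave noise, this consistency is equivalent to pure differential privacy. We also construct a model-free, purely private release whose Bayes factors have an explicit exponent for all priors. Under the null and local alternatives in regular parametric models with doubling priors, they asymptotically equal the full-data Bayes factors.

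**Keywords:** Bayes factor consistency, differential privacy, Laplace mechanism, non-local priors, subsample-and-aggregate.

## 1 Introduction

A summary of confidential data is typically published once and analysed many times. The curator chooses the mechanism, while the hypotheses and priors are chosen later by other people. A guarantee for Bayesian testing should therefore be a property of the mechanism that holds across priors.

Chakraborty and Datta (2024) sought private Bayes factors that come from a generative model, are consistent, accumulate evidence quickly for a true null, and agree with their non-private counterparts. They add Laplace noise to an average of bounded log Bayes factors over data partitions, and give sufficient conditions for $z$, $t$, $\chi^2$ and $F$ statistics under particular priors. Here we look for conditions on the mechanism that are necessary and sufficient. We find that pure privacy supplies a property that consistency for all priors requires, and that the raw data lack.

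We first fix the notions of Bayes factor, consistency and privacy.

### 1.1 Bayesian hypothesis testing from a release

Let $\mathcal X$ be a Polish space with at least two points, and let $\mathcal P$ be its set of Borel probability measures with the weak topology. Write $Pf=\int f\,dP$ and $\mathrm{TV}(P,R)=\sup_A|P(A)-R(A)|$. The records $X_1,\dots,X_n$ are i.i.d. from $P\in\mathcal P$.

A *release* is a sequence of Markov kernels, one for each $n$, mapping the sample to an output $Z$ in a standard Borel space. Let $Q_P$ be the law of $Z$, with $n$ suppressed. We assume that the laws under consideration have jointly measurable densities $q_P$ with respect to a $\sigma$-finite measure. This is automatic for countable $\mathcal X$, for purely private releases, and within dominated models.

Priors are proper and do not depend on $n$. For a prior $\Pi$, put $m_\Pi=\int q_R\,\Pi(dR)$, and write $m_\Pi(E)$ for its integral over $E$. The Bayes factor of $\mathrm H_1:P\sim\Pi_1$ against $\mathrm H_0:P\sim\Pi_0$ is
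$$
\mathrm{BF}_{10}=m_{\Pi_1}(Z)/m_{\Pi_0}(Z),\qquad 0/0:=1 .
$$
This is the exact factor by which a reader of $Z$ updates the odds.

### 1.2 Bayes factor consistency

We say that $P$ is in the *strong support* of $\Pi$ if every total variation ball around $P$ has positive prior mass. The weak support is denoted by $\operatorname{supp}\Pi$. The two coincide when $\mathcal X=\mathbb N$.

**Definition 1.** A release is *universally consistent at $P$* if, whenever $P$ is in the strong support of $\Pi_1$ and $P\notin\operatorname{supp}\Pi_0$, there is $c>0$ with $Q_P(\mathrm{BF}_{10}\ge e^{cn})\to1$.

Exchanging labels covers a true $\mathrm H_0$. Taking $\Pi_1=\Pi$ and $\Pi_0=\Pi(\cdot\mid U^c)$ shows that the posterior then concentrates on every weak neighbourhood $U$ of $P$. For raw data, Schwartz (1965) proved this under Kullback–Leibler support. Strong support is not enough, even on $\mathbb N$ (Freedman, 1963).

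### 1.3 Differential privacy

**Definition 2** (Dwork et al., 2006, for $\delta=0$)**.** A release is $(\varepsilon,\delta)$-*differentially private* if $\Pr(Z\in E\mid x)\le e^\varepsilon\Pr(Z\in E\mid x')+\delta$ for all $n$, all events $E$, and all samples $x,x'$ differing in one record. When $\delta=0$ we call it $\varepsilon$-private, or *purely private*.

Adding independent standard Laplace variables to a statistic of $\ell_1$ sensitivity $\varepsilon$ gives an $\varepsilon$-private release.

### 1.4 Relevant literature

Peña and Barrientos (2021, 2022) developed private Bayesian tests by subsample-and-aggregate (Nissim et al., 2007). Exact conditioning on a private output goes back to Williams and McSherry (2010), and Awan et al. (2026) give large-sample approximations for finitely many noisy sums. Smith (2011) showed that private estimators can be efficient. For two simple hypotheses, Jacobsen et al. (2026), building on Canonne et al. (2019), found the best rate of private evidence with a mechanism tailored to the pair. These works do not characterize the mechanisms that work for all priors.

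Without privacy, Barron (1988) related exponential posterior convergence to tests for a given prior, and Kleijn (2021) replaced Kullback–Leibler support by remote contiguity. Our sufficiency arguments follow this line. Marin et al. (2014) treat Bayes factors based on finite-dimensional summaries. The idea that conditioning on less can repair a posterior appears in Doksum and Lo (1990) and Miller and Dunson (2019). Legramanti et al. (2022) prove concentration of approximate Bayesian computation under polynomial prior mass conditions.

### 1.5 Our contributions

1. For an arbitrary release, we show that the worst-case loss of Bayesian evidence *equals* a group privacy loss. This gives a necessary and sufficient condition for universal consistency (Theorems 2.2 and 2.3).
2. We determine the symmetric unimodal noises that make a histogram on $\mathbb N$ universally consistent (Theorem 3.1). We also show that no positive privacy profile can replace pure privacy (Theorem 3.3).
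3. In separable models that are continuous in total variation and have no isolated points, subsample-and-aggregate gives consistency for all priors whenever any release does (Theorem 4.1).
4. We construct one private release with an explicit Bayes factor exponent for all priors and all sampling distributions (Theorem 4.2). In regular models it preserves the rates of non-local priors under the null (Theorem 4.4).

Section 2 treats general releases, Section 3 histograms, and Section 4 the two constructions. Section 5 is a discussion. The longer proofs are in the supplementary material at the end.

## 2 General framework

### 2.1 Group privacy loss and evidence deficit

For $r,\eta>0$, let $a_n(P;r,\eta)\in[0,\infty]$ be the infimum of those $a\ge0$ for which
$$
Q_P(E)\le e^aQ_R(E)+\eta\quad\text{for all events $E$ and all $R$ with }\mathrm{TV}(P,R)\le r. \tag{2.1}
$$
Passing from $P$ to $R$ changes a fraction of about $r$ of the records. We define the *group privacy loss* per record as
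$$
\Gamma(P)=\sup_{\eta>0}\ \inf_{r>0}\ \limsup_{n\to\infty}\frac{a_n(P;r,\eta)}n .
$$

**Lemma 2.1.** *A purely private release has $\Gamma(P)=0$ for every $P$.*

*Proof.* Couple samples from $P$ and $R$ so that the expected number of differing records is at most $rn$. With probability at least $1-\eta$, at most $rn/\eta$ differ. Iterating Definition 2 gives $a_n\le\varepsilon rn/\eta$. ∎

The second quantity compares a prior with an oracle who knows $P$. The *evidence deficit* is
$$
\operatorname{def}(P,\Pi)=\inf\{\gamma>0:\ Q_P(m_\Pi<e^{-\gamma n}q_P)\to0\},\qquad\inf\emptyset=\infty .
$$
Against any competing hypothesis, it measures the log Bayes factor per record forfeited by using $\Pi$ in place of the point mass $\delta_P$.

### 2.2 Properties

**Theorem 2.2.** *For every release and every $P\in\mathcal P$,*
$$
\sup\{\operatorname{def}(P,\Pi):\ P\text{ is in the strong support of }\Pi\}=\Gamma(P).
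$$

The substance is the inequality "$\ge$". Condition (2.1) may fail for a different $R$ at each sample size, whereas the prior must be fixed in advance. We merge these distributions by taking lower envelopes of their densities.

Call a release *informative at $P$* if, for every weakly open $U\ni P$, there are $c>0$ and tests $\phi_n(Z)\in[0,1]$ such that
$$
Q_P\phi_n\to0,\qquad \sup_{R\notin U}Q_R(1-\phi_n)\le e^{-cn}\quad\text{for large }n. \tag{2.2}
$$

**Theorem 2.3.** *A release is universally consistent at $P$ if and only if it is informative at $P$ and $\Gamma(P)=0$.*

*If $\Gamma(P)>0$, there are a false point null $\Pi_0=\delta_R$, a prior $\Pi_1$ with $P$ in its strong support, and $c>0$, such that $\limsup_nQ_P(\mathrm{BF}_{10}\le e^{-cn})>0$.*

**Corollary 2.4.** *A purely private release is universally consistent at $P$ if and only if it is informative at $P$.*

The corollary follows from Lemma 2.1. Under pure privacy, a frequentist check on the mechanism thus settles consistency for all priors, with no Kullback–Leibler condition.

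The condition $\Gamma=0$ is weaker than differential privacy and does not itself protect individuals. For instance, it holds for every release on a finite space. The next section gives a natural class in which universal consistency and pure privacy coincide.

## 3 Bayes factors based on noisy histograms

Let $\mathcal X=\mathbb N=\{1,2,\dots\}$, let $N_j$ count the records equal to $j$, and release
$$
Z_j=N_j+\xi_j,\qquad j\in\mathbb N. \tag{3.1}
$$
The $\xi_j$ are i.i.d. with a bounded even density $g$ that is non-increasing on $[0,\infty)$ and does not depend on $n$. Put $\rho(x)=\log\{g(0)/g(x)\}\in[0,\infty]$. Symmetric unimodal noise on the integers is covered, since adding an independent uniform variable on $(-\frac12,\frac12)$ gives an equivalent release.

### 3.1 Selection of the noise distribution

**Theorem 3.1.** *The release (3.1) is universally consistent at every $P$ if and only if*
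$$
0<\liminf_{x\to\infty}\frac{\rho(x)}x\le\limsup_{x\to\infty}\frac{\rho(x)}x<\infty. \tag{3.2}
$$
*If (3.2) fails, there are $P$, a false point null, and a prior $\Pi_1$ with $P$ in its support, such that $\mathrm{BF}_{10}\to0$ in $Q_P$-probability along a subsequence. If the upper limit is infinite, this happens at every $P$ with infinite support, and $\Gamma(P)=\infty$ there.*

Among the densities proportional to $\exp(-|x|^p)$, only $p=1$ works. Two-sided geometric noise works and discrete Gaussian noise does not.

The two bounds in (3.2) have different causes. Light tails impose too large a penalty on a distribution that misses one rare cell. Heavy tails make a gross error in two cells cheaper than negligible errors in many cells.

**Corollary 3.2.** *If $g$ is log-concave, the release (3.1) is universally consistent at every $P$ if and only if it is purely private.*

*Proof.* By convexity, $\rho(x)/x$ increases to some $s\in(0,\infty]$. If $s<\infty$, then $\rho$ is $s$-Lipschitz and the release is $2s$-private. If $s=\infty$, then $g$ has bounded support or $\rho(x+1)-\rho(x)\to\infty$. In both cases a single coordinate violates pure privacy. Apply Theorem 3.1. ∎

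### 3.2 Selection of the privacy guarantee

Relaxations of pure privacy are often expressed by a profile: the release is $(\varepsilon,\delta(\varepsilon))$-private for all $\varepsilon\ge0$. Every $f$-differential privacy guarantee has this form (Dong et al., 2022). If the profile reaches zero, Corollary 2.4 applies. Otherwise its conclusion can fail, however quickly the profile decays.

**Theorem 3.3.** *Let $\delta:[0,\infty)\to(0,1]$ be non-increasing. There is a release (3.1) that is $(\varepsilon,\delta(\varepsilon))$-private for all $\varepsilon\ge0$ and informative at every $P$, but has $\Gamma(P)=\infty$ at every $P$ with infinite support.*

## 4 Bayes factors based on test statistics and moments

### 4.1 Subsample-and-aggregate

Within a model, one may want consistency in the topology of the parameter. Given tests $\phi_j:\mathcal X^{k_j}\to[0,1]$, split the sample, for each $j$, into $\lfloor n/k_j\rfloor$ disjoint groups $\mathbf x^{(j,i)}$ of size $k_j$. Release
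$$
Z_j=\varepsilon2^{-j}\sum_i\phi_j(\mathbf x^{(j,i)})+\xi_j,\qquad j\le n, \tag{4.1}
$$
with independent standard Laplace noise. This release is $\varepsilon$-private.

**Theorem 4.1.** *Let $\Theta$ be a separable metric space without isolated points, and let $\theta\mapsto P_\theta$ be continuous in total variation. With supports taken in $\Theta$, the following are equivalent.*

*(i) Some release, private or not, satisfies $\mathrm{BF}_{10}\to\infty$ in probability under $P_\theta$, for all priors on $\Theta$ and all $\theta\in\operatorname{supp}\Pi_1\setminus\operatorname{supp}\Pi_0$.*

*(ii) For every $\theta$ and every open $U\ni\theta$, there are $k$ and a test $\phi$ on $\mathcal X^k$ with $P_\theta^k\phi<\inf_{\theta'\notin U}P_{\theta'}^k\phi$.*

*(iii) For every $\varepsilon>0$, some release (4.1) satisfies (i), with exponential growth as in Definition 1.*

### 4.2 A model-free release

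Embed $\mathcal X$ homeomorphically in $[0,1]^{\mathbb N}$, and let $f_1,f_2,\dots$ enumerate the monomials in the coordinates. On $\mathbb R$ one can instead use the powers of the normal distribution function. By the Stone–Weierstrass theorem, the $f_j$ and the constants span a dense subspace of every $L^2(P)$, and
$$
d(P,R)=\sum_j2^{-j}|Pf_j-Rf_j|\le\mathrm{TV}(P,R)
$$
metrizes weak convergence.

Split the sample into $M_n$ fixed blocks of sizes $n_b\ge1$. With independent standard Laplace noise, release
$$
Z_{bj}=\varepsilon2^{-j}\sum_{i\in\text{block }b}f_j(X_i)+\xi_{bj},\qquad j\le J_b=\lceil\log_2(n_b+1)\rceil. \tag{4.2}
$$
This is $\varepsilon$-private. With one block it consists of about $\log_2n$ numbers. Define
$$
D(P\|R)=\inf_{S\in\mathcal P}\{\varepsilon\,d(P,S)+\mathrm{KL}(S\|R)\}.
$$
This is the rate of Jacobsen et al. (2026), with $d$ in place of total variation.

**Theorem 4.2.** *Use (4.2) with $M_n=o(n)$. For every $P\in\mathcal P$, almost surely and simultaneously for all priors,*
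$$
\frac1n\log\mathrm{BF}_{10}\longrightarrow\inf_{R\in\operatorname{supp}\Pi_0}D(P\|R)-\inf_{R\in\operatorname{supp}\Pi_1}D(P\|R).
$$
*Each infimum is zero exactly when $P$ belongs to the corresponding weak support.*

Weak support therefore suffices for this release, and both hypotheses may be misspecified. For raw data, limits of this kind need further conditions on the model and the prior (Chatterjee et al., 2020). Nested hypotheses and sequential monitoring are covered by the next result.

**Corollary 4.3.** *Release an infinite stream by (4.2), in consecutive blocks of sizes $n_b=b$. The whole stream is $\varepsilon$-private, and Theorem 4.2 holds along the ends of the blocks. If $\Pi_0$ and $\Pi_1$ are mutually singular, then $\mathrm{BF}_{10}\to0$ almost surely for $\Pi_0$-almost every $P$.*

For example, test $P=\mathrm N(0,1)$ against a Dirichlet process with base measure $\alpha\mathrm N(0,1)$. On a sample without ties, the raw-data Bayes factor is $\alpha^n/\{\alpha(\alpha+1)\cdots(\alpha+n-1)\}$. It tends to zero under every continuous distribution (compare Carota and Parmigiani, 1996). The private Bayes factor tends to zero under $\mathrm N(0,1)$ and to infinity under every other distribution.

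### 4.3 Agreement with the full-data Bayes factor and convergence rates

Consider a dominated model $\{P_\theta:\theta\in\Theta\subset\mathbb R^k\}$ with jointly measurable densities $p_\theta$. Call it *regular* at an interior point $\theta_0$ if:

- it is differentiable in quadratic mean at $\theta_0$, with nonsingular information $I$;
- $P_\theta\to P_{\theta_0}$ weakly only if $\theta\to\theta_0$.

Call a prior *doubling* at $\theta_0$ if there is $C$ with $\Pi(|\theta-\theta_0|\le2r)\le C\,\Pi(|\theta-\theta_0|\le r)$ for all $r>0$. Examples are the point mass at $\theta_0$, positive continuous densities, normal moment priors, and their finite products and mixtures.

**Theorem 4.4.** *Use (4.2) with $M_n=o(n)$, and let the model be regular at $\theta_0$.*

*(a) Let both priors be doubling at $\theta_0$, and let $\mathrm{BF}_{10}^{\rm full}$ be their Bayes factor based on $X_1,\dots,X_n$. Then $\mathrm{BF}_{10}/\mathrm{BF}_{10}^{\rm full}\to1$ in probability, under $\theta_0$ and under $\theta_0+h/\sqrt n$ for each $h$.*

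*(b) Let $\Pi_0=\delta_{\theta_0}$, and let $\Pi_1$ be any prior that has $\theta_0$ in its support and no atom there. Under $\theta_0$,*
$$
\frac{\log\mathrm{BF}_{10}}{A_n}\to-1\ \text{ in probability},\qquad A_n=-\log\int e^{-n(\theta-\theta_0)^{\rm T}I(\theta-\theta_0)/2}\,\Pi_1(d\theta).
$$

For a scalar parameter with $\theta_0=0$, local priors give $A_n\sim\frac12\log n$ and the normal moment prior gives $A_n\sim\frac32\log n$. The inverse moment density proportional to $\theta^{-2}e^{-\tau/\theta^2}$ gives $A_n\sim\sqrt{2\tau In}$. These are the non-private orders of Johnson and Rossell (2010).

The agreement theorem of Chakraborty and Datta (2024) compares their statistic with an average over partitions. Part (a) compares with the Bayes factor of the entire sample. It covers the $z$-test, and the normal mean test with a positive continuous prior density for the unknown variance. Varying the effect size of the prior costs no further privacy.

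## 5 Discussion

Laplace and Gaussian mechanisms are usually compared by their variance. Our results show a qualitative difference between them on infinite sample spaces: with fixed Laplace noise all priors are consistent on their support, and with fixed Gaussian noise some are not.

Several restrictions remain. The inconsistent priors are specially constructed, and a given prior may behave well under Gaussian noise. The exponent of Theorem 4.2 depends on the $f_j$ and is generally smaller than that of a mechanism designed for one pair of hypotheses. The marginal likelihoods involve integration over the unobserved sample, and we have not studied their computation. Finally, Theorem 2.3 concerns strong support. We do not have a matching characterization for weak support.

## Supplementary material

### S1 Proofs of the results in Section 2

All inconsistent priors in Sections 2 and 3 come from the following lemma. The use of rapidly decreasing weights is in the spirit of Freedman (1963).

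**Lemma S1.** *Let $P_l\to P$ in total variation and $n_1<n_2<\cdots$. Let $E_k$ be events at sample size $n_k$, and let $t_k>0$ satisfy $Q_{P_l}(E_k)\le t_k$ for all $l\le k$. There is a prior $\Pi$, with $P$ in its strong support, such that at sample size $n_k$*
$$
Q_P(E_k\cap\{m_\Pi\ge s\,q_P\})\le2t_k/s\qquad\text{for all }s>0 .
$$

*Proof.* Put $\tau_0=1$ and $\tau_k=2^{-k}\min(1,t_1,\dots,t_k)$. Give $P_l$ the weight $\tau_{l-1}-\tau_l>0$. Then $m_\Pi(E_k)\le t_k+\tau_k\le2t_k$, and $q_P\le m_\Pi/s$ on the displayed event. ∎

**Proof of Theorem 2.2.** *Upper bound.* Let $\Gamma(P)<\gamma'<\gamma$ and $\eta>0$. For some $r$, inequality (2.1) holds with $a=\gamma'n$ for all large $n$. Averaging it with respect to $\Pi$ over the total variation ball $B$ of radius $r$ gives
$$
Q_P(E)\le e^{\gamma'n}m_\Pi(E)/\Pi(B)+\eta .
$$
For $E=\{m_\Pi<e^{-\gamma n}q_P\}$ we have $m_\Pi(E)\le e^{-\gamma n}$, so $\limsup_n Q_P(E)\le\eta$. Since $\eta$ is arbitrary, $\operatorname{def}(P,\Pi)\le\gamma$.

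*Lower bound.* Let $\gamma,\sigma>0$ satisfy $\gamma+2\sigma<\Gamma(P)$, and put $\kappa=1-e^{-\sigma}$. There is $\eta>0$ such that, for every $r$, inequality (2.1) fails with $a=(\gamma+2\sigma)n$ for infinitely many $n$. We can therefore choose increasing $n_k$, distributions $R_k$ and events $E_k$ with
$$
\mathrm{TV}(R_k,P)\le\kappa2^{-k},\qquad Q_P(E_k)>\eta,\qquad Q_{R_k}(E_k)\le e^{-(\gamma+2\sigma)n_k}.
$$
Let $p$ and $h_k$ be densities of $P$ and $R_k$ with respect to a common measure. The envelope $\min(p,\inf_{k\ge l}h_k)$ has integral
$$
c_l\ge1-\sum_{k\ge l}\int(p-h_k)^+\ge1-\kappa2^{1-l}\ge e^{-\sigma}.
$$
Normalize it to a probability measure $P_l$. Both $P$ and $P_l$ dominate the envelope, so $\mathrm{TV}(P_l,P)\le1-c_l\to0$.

For $l\le k$ we have $P_l\le e^\sigma R_k$ as measures. Taking products and applying the release gives $Q_{P_l}(E_k)\le e^{-(\gamma+\sigma)n_k}$. Lemma S1, with $s=e^{-\gamma n_k}$, yields a prior with
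$$
Q_P(m_\Pi<e^{-\gamma n_k}q_P)\ge\eta-2e^{-\sigma n_k}.
$$
Its deficit is at least $\gamma$. ∎

**Proof of Theorem 2.3.** *Sufficiency.* Apply (2.2) with $U^c=\operatorname{supp}\Pi_0$. Then
$$
Q_P(m_{\Pi_0}>e^{-cn/2}q_P)\le Q_P\phi_n+e^{cn/2}\int(1-\phi_n)m_{\Pi_0}\to0. \tag{S.1}
$$
By Theorem 2.2, $m_{\Pi_1}\ge e^{-cn/4}q_P$ with probability tending to one. Hence $\mathrm{BF}_{10}\ge e^{cn/4}$ with probability tending to one.

*Necessity of $\Gamma(P)=0$.* Suppose $0<\gamma<\Gamma(P)$. By Theorem 2.2, choose $\Pi_1$ with $P$ in its strong support and deficit greater than $\gamma$. Take $P'\ne P$ and put $R=e^{-\gamma/2}P+(1-e^{-\gamma/2})P'$. Then $q_R\ge e^{-\gamma n/2}q_P$. For $\Pi_0=\delta_R$, it follows that $\mathrm{BF}_{10}\le e^{-\gamma n/2}$ on $\{m_{\Pi_1}<e^{-\gamma n}q_P\}$. The probability of this event does not tend to zero. This also proves the last assertion of the theorem.

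*Necessity of informativeness.* Fix an open $U\ni P$ with $U\neq\mathcal P$, and put
$$
v_n(c)=\inf_\phi\sup_{R\notin U}\{Q_P\phi+e^{cn}Q_R(1-\phi)\}.
$$
It suffices to show that $v_n(c)\to0$ for some $c>0$. The tests form a convex weak-* compact subset of $L^\infty$, on which the expression in braces is affine and continuous. The minimax theorem (Fan, 1953) gives
$$
v_n(c)=\sup_\mu\int\min(q_P,e^{cn}m_\mu),
$$
where $\mu$ ranges over finitely supported priors on $U^c$.

Suppose that $\limsup_nv_n(1/i)>\alpha_i>0$ for every $i\in\mathbb N$. Let the sequence $(i_k)$ visit each integer infinitely often. Choose increasing $n_k\ge k^2$ and priors $\mu_k$ such that, at sample size $n_k$,
$$
\int\min(q_P,e^{n_k/i_k}m_{\mu_k})>\alpha_{i_k}. \tag{S.2}
$$
Apply Definition 1 to $\Pi_1=\delta_P$ and $\Pi_0=\sum_k2^{-k}\mu_k$, obtaining $c>0$. The left side of (S.2) is at most
$$
Q_P(q_P<e^{cn_k}m_{\Pi_0})+2^ke^{n_k/i_k-cn_k}.
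$$
For fixed $i>1/c$, this tends to zero along the indices with $i_k=i$. This contradicts (S.2). ∎

### S2 Proofs of the results in Section 3

**Proof of Theorem 3.1.** *The lower bound in (3.2) gives informativeness.* Every neighbourhood of $P$ contains a set $\{R:\max_{j\le J}|R(j)-P(j)|<2t\}$. Reject when $\max_{j\le J}|Z_j/n-P(j)|\ge t$. Hoeffding's inequality and the exponential tail of $\xi_j$ give (2.2).

*Both bounds give $\Gamma=0$.* We have $\mathrm E|\xi_1|<\infty$ and, by monotonicity, $\rho(x)\le C(1+|x|)$ for all $x$. If $\mathrm{TV}(P,R)\le r$, couple the histograms $N,N'$ so that $\mathrm E\|N-N'\|_1\le2rn$. Given $N$ and $N'$, the log likelihood ratio of the two output laws, evaluated at $N+\xi$, is
$$
L=\sum_{j:N_j\ne N_j'}\{\rho(\xi_j+N_j-N_j')-\rho(\xi_j)\}.
$$
Nonzero differences are at least one in absolute value. Hence $\mathrm EL^+\le C'rn$, with $C'=2C(2+\mathrm E|\xi_1|)$. Markov's inequality gives (2.1) with $a=C'rn/\eta$. Thus $\Gamma=0$, and Theorem 2.3 proves sufficiency.

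*Light tails.* Suppose $\limsup\rho(x)/x=\infty$, and let $P$ have infinite support $j_1<j_2<\cdots$. Let $P_l$ be $P$ conditioned on $\{j_1,\dots,j_l\}$. Fix $k$, write $j=j_{k+1}$ and $p=P(j)$, and put
$$
E_k=\{|Z_j/n-p|\le p/2\}.
$$
Then $Q_P(E_k)\to1$ as $n\to\infty$. For $l\le k$, cell $j$ is empty under $P_l$, so $Q_{P_l}(E_k)\le n\,g(np/2)$.

Take $n=\lceil2x/p\rceil$, with $x$ and $\rho(x)/x$ sufficiently large. This gives increasing $n_k$ with $Q_P(E_k)\ge1-1/k$ and $Q_{P_l}(E_k)\le e^{-2kn_k}$ for $l\le k$. By Lemma S1, some $\Pi_1$ satisfies $m_{\Pi_1}<e^{-kn_k}q_P$ with probability tending to one. Theorem 2.2 now gives $\Gamma(P)=\infty$.

For $R=(P+P')/2$ with $P'\ne P$, we have $q_R\ge2^{-n}q_P$. So the Bayes factor against $\delta_R$ tends to zero along $n_k$.

*Heavy tails.* Suppose $\liminf\rho(x)/x=0$. Then $\rho$ is finite everywhere. Let $P$ and $R$ be the point masses at cells 1 and 2. Under $P$, on the event $\{|\xi_1|,|\xi_2|\le n\}$,
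$$
\frac{q_R(Z)}{q_P(Z)}=\frac{g(\xi_1+n)\,g(\xi_2-n)}{g(\xi_1)\,g(\xi_2)}\ge e^{-2\rho(2n)}. \tag{S.3}
$$
Choose increasing $n_k$ such that $L_k=k\lceil1+\rho(2n_k)\rceil$ satisfies $4L_k/n_k\le2^{-k}$. Take disjoint sets $B_k\subset\{3,4,\dots\}$ of sizes $L_k$. Let $P_l$ put mass $4/n_k$ on each cell of $B_k$, for all $k\ge l$, and the remaining mass on cell 1. Then $P_l\to P$ in total variation.

Write $\Pr(\xi_1>-1)=\frac12+4\beta$, where $0<\beta\le\frac18$. At sample size $n_k$, let $T$ count the cells $j\in B_k$ with $Z_j>0$, and put $E_k=\{T\le(\frac12+\beta)L_k\}$. Under $P$, the count $T$ is binomial with success probability $\frac12$, so $Q_P(E_k)\to1$.

Under $P_l$ with $l\le k$, a union bound shows that more than half of $B_k$ is empty with probability at most
$$
2^{L_k}(1-2L_k/n_k)^{n_k}\le e^{-L_k}.
$$
Otherwise, given the counts, $T$ is a sum of independent indicators with mean at least $(\frac12+2\beta)L_k$. Hoeffding's inequality gives $Q_{P_l}(E_k)\le2e^{-2\beta^2L_k}$.

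Apply Lemma S1 with $s=e^{-\beta^2L_k}$, and use (S.3). With probability tending to one, the Bayes factor against $\delta_R$ satisfies
$$
\log\mathrm{BF}_{10}\le-\beta^2L_k+2\rho(2n_k)\to-\infty .\qquad∎
$$

**Proof of Theorem 3.3.** Put $s_0=\delta(2)/4$, and $s_k=k$ for $k\ge1$. Choose $0=x_0<x_1<\cdots$ tending to infinity, with
$$
2e^{-s_0(x_{k+1}-1)}\le\delta(2k+2)/2\qquad(k\ge0).
$$
Let $\rho$ be even and continuous, with $\rho(0)=0$ and slope $s_k$ on $(x_k,x_{k+1})$. Take $g\propto e^{-\rho}$. Since $\rho(x)/x\to\infty$, the preceding proof shows that the release is informative and has $\Gamma(P)=\infty$ whenever $P$ has infinite support.

For $x,y\ge0$ we have $\rho(x+y)\ge s_0x+\rho(y)$, so $\Pr(|\xi_1|>x)\le e^{-s_0x}$. Changing one record moves two counts by one. If both corresponding noise variables have absolute value at most $x_{k+1}-1$, the log likelihood ratio is at most $2s_k$. The release is therefore $(2s_k,\delta(2k+2)/2)$-private for every $k\geq0$.

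For $k\ge1$, this gives the required bound on $2k\le\varepsilon<2k+2$. For $k=0$, it bounds the total variation between neighbouring output laws by $2s_0+\delta(2)/2=\delta(2)$. This covers $0\le\varepsilon<2$. ∎

### S3 Proofs of the results in Section 4

**Proof of Theorem 4.1.** The model is separable in total variation, hence dominated. Write $Q_\theta,q_\theta$ for $Q_{P_\theta},q_{P_\theta}$. Clearly (iii) implies (i).

*(ii) implies (iii).* For each $\theta\in U\neq\Theta$, take $\phi$ as in (ii) and a number $c$ strictly between the two sides. The set $V=\{\theta':P_{\theta'}^k\phi<c\}$ is open, and $\theta\in V\subset U$. These sets form a base. By second countability, a countable subfamily $(V_j)$ is a base. Use the corresponding tests in (4.1).

Let $\theta\in\operatorname{supp}\Pi_1\setminus\operatorname{supp}\Pi_0$. Some $V_j$ contains $\theta$ and misses $\operatorname{supp}\Pi_0$. The statistic $2^jZ_j/(\varepsilon\lfloor n/k_j\rfloor)$ has a fixed mean below $c_j$ at $\theta$, and mean at least $c_j$ on $\operatorname{supp}\Pi_0$. Thresholding it gives uniformly exponentially small errors, by Hoeffding's inequality and the Laplace tail. Thus (S.1) holds.

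By continuity, $P_\theta$ is in the strong support of the image of $\Pi_1$. Its deficit is zero by Lemma 2.1 and Theorem 2.2. Exponential growth follows.

*(i) implies (ii).* Suppose (ii) fails at $(\theta,U)$. By the Hahn–Banach theorem, for every $n$, $P_\theta^n$ lies in the $L^1$-closed convex hull of $\{P_{\theta'}^n:\theta'\notin U\}$. This is the argument of Kraft (1955).

Choose $\theta_l\to\theta$ with $\theta_l\ne\theta$. Applying (i) to the point masses at $\theta$ and $\theta_l$ gives $\int\min(q_\theta,q_{\theta_l})\to0$ for each $l$. For $\Pi_1=\sum_l2^{-l}\delta_{\theta_l}$, dominated convergence yields
$$
\int\min(q_\theta,m_{\Pi_1})\le\sum_l\int\min(q_\theta,2^{-l}q_{\theta_l})\to0 .
$$
Choose increasing $n_k$ at which the left side is at most $4^{-k}$. Then $A=\{m_{\Pi_1}<q_\theta\}$ satisfies $Q_\theta(A^c)\le4^{-k}$ and $m_{\Pi_1}(A)\le4^{-k}$.

Choose a finitely supported prior $\mu_k$ on $U^c$ whose marginal for $n_k$ records is within $2^{-k}$ of $P_\theta^{n_k}$ in total variation. Put $\Pi_0=\sum_k2^{-k}\mu_k$ and $F=\{m_{\Pi_1}\ge m_{\Pi_0}\}$. At sample size $n_k$,
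$$
Q_\theta(F\cap A)\le2^{-k}+2^km_{\Pi_0}(F\cap A)\le2^{-k}+2^km_{\Pi_1}(A)\le2^{1-k}.
$$
So $Q_\theta(\mathrm{BF}_{10}>1)\to0$ along $n_k$, although $\theta\in\operatorname{supp}\Pi_1\setminus\operatorname{supp}\Pi_0$. This contradicts (i). ∎

**Proof of Theorem 4.2.** *Step 1: properties of $D$.* For $u\in[-1,1]^{\mathbb N}$, put $g_u=\varepsilon\sum_j2^{-j}u_jf_j$. We claim that
$$
D(P\|R)=\max_u\{Pg_u-\log Re^{g_u}\}. \tag{S.4}
$$
For every $S$, we have $(P-S)g_u\le\varepsilon d(P,S)$ and $Sg_u-\log Re^{g_u}\le\mathrm{KL}(S\|R)$. This gives "$\ge$".

The maximum exists by compactness. At a maximizer, let $dS\propto e^{g_u}dR$. Differentiating in each $u_j$ shows that $u_j(P-S)f_j=|(P-S)f_j|$. Both inequalities are then equalities, which proves (S.4).

By (S.4), $D$ is $\varepsilon$-Lipschitz in $P$ for the metric $d$. It is continuous in $R$, because $\{e^{g_u}\}$ is compact in the uniform norm and bounded below. Also $D(P\|P)=0$. The triangle and Pinsker inequalities give
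$$
D(P\|R)\ge\tfrac12\min\{\varepsilon d(P,R),\,d(P,R)^2\}.
$$
This proves the last assertion of the theorem.

*Step 2: one block.* Consider block $b$, with empirical measure $\hat P_b$ and noise vector $\xi_b$. Let $\hat R$ be the empirical measure of an independent sample of size $n_b$ from $R$. The density of the block output under $R$, at the observed value, is
$$
q_R^{(b)}=2^{-J_b}\,\mathrm E_{\hat R}\exp\Big\{-\sum_{j\le J_b}\big|\xi_{bj}+\varepsilon n_b2^{-j}(\hat P_b-\hat R)f_j\big|\Big\}.
$$
Since $n_b2^{-J_b}\le1$, the sum differs from $\varepsilon n_bd(\hat P_b,\hat R)$ by at most $\|\xi_b\|_1+\varepsilon$. Moreover,
$$
-n_bD(\hat P_b\|R)-\tfrac12\varepsilon\sqrt{n_b}\ \le\ \log\mathrm E_{\hat R}\,e^{-\varepsilon n_bd(\hat P_b,\hat R)}\ \le\ -n_bD(\hat P_b\|R).
$$
For the upper bound, use $\varepsilon d(\hat P_b,\hat R)\ge(\hat P_b-\hat R)g_u$, independence, and (S.4). For the lower bound, change the sampling law to the optimal $S$ of Step 1 and apply Jensen's inequality. The empirical measure of a sample from $S$ is at expected $d$-distance at most $1/(2\sqrt{n_b})$ from $S$.

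*Step 3: all blocks.* Put $N=\sum_bJ_b$. By concavity, $N\le M_n\{1+\log_2(1+n/M_n)\}=o(n)$. Summing over blocks and using the Lipschitz property gives
$$
\sup_{R\in\mathcal P}\big|\log\{2^Nq_R(Z)\}+nD(P\|R)\big|\le W_n,
$$
where
$$
W_n=\|\xi\|_1+\varepsilon M_n+\tfrac12\varepsilon\sqrt{nM_n}+\varepsilon\sum_bn_bd(\hat P_b,P).
$$
We have $\Pr(\|\xi\|_1>tn)\le2^Ne^{-tn/2}$. The sum $\sum_bn_bd(\hat P_b,P)$ has mean at most $\frac12\sqrt{nM_n}$, and changes by at most one when a record changes. The bounded differences inequality and the Borel–Cantelli lemma give $W_n/n\to0$ almost surely.

For every prior, $\log(2^Nm_\Pi)$ is within $W_n$ of $\log\int e^{-nD(P\|R)}\Pi(dR)$. By continuity of $D$, the latter divided by $n$ tends to $-\inf_{R\in\operatorname{supp}\Pi}D(P\|R)$. Subtracting the limits for the two priors completes the proof. ∎

**Proof of Corollary 4.3.** Each record enters one block, and $M_n=O(\sqrt n)$. This gives the first two claims.

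The last claim follows the argument of Doob (1949). By the strong law, $n^{-1}\sum_{b:J_b\ge j}2^jZ_{bj}/\varepsilon\to Pf_j$ for each $j$. Thus $P$ is almost surely a measurable function of the stream. Singular priors therefore give singular marginal laws for the stream. Their likelihood ratio martingale $\mathrm{BF}_{10}$ tends to zero almost surely under the $\mathrm H_0$ marginal. Fubini's theorem finishes the proof. ∎

**Proof of Theorem 4.4.** After an affine reparametrization, take $\theta_0=0$ and $I$ equal to the identity. Write $P=P_0$, let $s$ be the score, and put
$$
\Delta_n=n^{-1/2}\sum_is(X_i),\qquad\Lambda_\theta=\prod_i\frac{p_\theta}{p_0}(X_i),\qquad\ell_\theta=\frac{q_\theta}{q_0}(Z).
$$
Expectations are under $\theta=0$. We use two standard consequences of quadratic mean differentiability (van der Vaart, 1998, Chapter 7):

- $P_\theta u-Pu=\theta^{\rm T}P(su)+o(|\theta|)$ for bounded $u$;
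- $\log\Lambda_{h_n/\sqrt n}=h^{\rm T}\Delta_n-|h|^2/2+o_P(1)$ whenever $h_n\to h$.

*Step 1: recovering the score.* Fix $0<\eta\le1/12$. Choose $J$ and a matrix $B$ such that, with $f=(f_1,\dots,f_J)^{\rm T}$, the function $\tilde s=B(f-Pf)$ satisfies $P|\tilde s-s|^2\le\eta^2$. Since $\tilde s$ is bounded,
$$
P_\theta e^{-\theta^{\rm T}\tilde s}\le1-(1-\eta)|\theta|^2+\tfrac12(1+\eta)^2|\theta|^2+o(|\theta|^2).
$$
Choose $r>0$ so that, for $|\theta|\le r$, the left side is at most $e^{-(1-5\eta)|\theta|^2/2}$ and $2^j|(B^{\rm T}\theta)_j|\le\varepsilon/2$ for all $j$.

By regularity, there is $c>0$ with $d(P_\theta,P)\ge2c$ for $|\theta|>r$. Enlarge $J$, padding $B$ with zeros, until $2^{-J}\le c$. Then $\max_{j\le J}|(P_\theta-P)f_j|\ge c$ for $|\theta|>r$. Define $G=(G_1,\dots,G_J)^{\rm T}$ by
$$
G_j=n^{-1/2}\sum_{b:J_b\ge J}\big(2^jZ_{bj}/\varepsilon-n_bPf_j\big).
$$
The omitted blocks contain at most $2^JM_n=o(n)$ records, and the noise in $G$ has variance $O(M_n/n)$. Hence $\limsup_n\mathrm E|\Delta_n-BG|^2\le\eta^2$. Since $\eta$ is arbitrary,
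$$
\mathrm E|\Delta_n-\mathrm E(\Delta_n\mid Z)|^2\to0. \tag{S.5}
$$

*Step 2: a test.* Put $F=\{|G|\le t\}$. Then $Q_0(F^c)\le C/t^2$, with $C$ free of $n$ and $t$. A standard Laplace variable satisfies $\mathrm Ee^{u\xi}\le e^{2u^2}$ for $|u|\le\frac12$. For $|\theta|\le r$, Markov's inequality applied to $\exp(-\sqrt n\,\theta^{\rm T}BG)$ gives
$$
\log Q_\theta(F)\le t\|B\|\sqrt n\,|\theta|-\tfrac12(1-5\eta)(n-2^JM_n)|\theta|^2+C'M_n|\theta|^2 .
$$
For $|\theta|>r$ and large $n$, some $G_j$ has mean at least $c\sqrt n/2$ in absolute value. Hoeffding's inequality and the Laplace bound then make $Q_\theta(F)$ exponentially small, uniformly in such $\theta$. Thus, for large $n$ and all $\theta$,
$$
Q_\theta(F)\le C_t\,e^{-(1-6\eta)n|\theta|^2/2}+e^{-c'n}. \tag{S.6}
$$

*Step 3: part (a).* Let $\theta=h_n/\sqrt n$ with $h_n\to h$. The variables $\Lambda_\theta$ have mean at most one and converge in law to a variable of mean one. They are therefore uniformly integrable, and $\mathrm E\Lambda_\theta\to1$.

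By (S.5), $\Lambda_\theta$ differs by $o_P(1)$ from a function of $Z$. Truncation and uniform integrability give $\mathrm E|\Lambda_\theta-\mathrm E(\Lambda_\theta\mid Z)|\to0$. Also $\ell_\theta\ge\mathrm E(\Lambda_\theta\mid Z)$ and $\mathrm E\ell_\theta=1$. A subsequence argument yields
$$
\sup_{\sqrt n|\theta|\le H}\mathrm E|\ell_\theta-\Lambda_\theta|\to0\qquad\text{for every }H. \tag{S.7}
$$

Let $\Pi$ be doubling, and put $\pi_n=\Pi(\sqrt n|\theta|\le1)$. For some $a$, we have $\Pi(\sqrt n|\theta|\le u)\le Cu^a\pi_n$ for $u\ge1$. In particular, $1/\pi_n$ grows at most polynomially. Since $\mathrm E\{1_F(\ell_\theta+\Lambda_\theta)\}\le2Q_\theta(F)$, inequality (S.6) gives, for integer $H$,
$$
\limsup_n\frac1{\pi_n}\mathrm E\Big[1_F\int_{\sqrt n|\theta|>H}(\ell_\theta+\Lambda_\theta)\,d\Pi\Big]\le C_t'\sum_{i\ge H}(i+1)^ae^{-i^2/4}.
$$
Combine this with (S.7), letting $H\to\infty$ and then $t\to\infty$. We obtain $\int|\ell_\theta-\Lambda_\theta|\,d\Pi=o_P(\pi_n)$.

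For each $\zeta>0$ there is $\gamma>0$ such that $\Pr(\Lambda_\theta<\gamma)\le\zeta$, for all large $n$ and all $\sqrt n|\theta|\le1$. By Fubini's theorem and Markov's inequality, $\int\Lambda_\theta\,d\Pi\ge\gamma\pi_n/2$ with probability at least $1-2\zeta$. Therefore
$$
\int\ell_\theta\,d\Pi\Big/\int\Lambda_\theta\,d\Pi\to1\quad\text{in probability}.
$$
Apply this to both priors. Contiguity extends the conclusion to local alternatives.

*Step 4: part (b).* The assumptions give $A_n\to\infty$ and $A_n=o(n)$. Put $Y_n=-\log\mathrm{BF}_{10}/A_n$. By (S.6) and Jensen's inequality,
$$
\mathrm E(1_F\,\mathrm{BF}_{10})\le C_te^{-(1-6\eta)A_n}+e^{-c'n}.
$$
Since $t$ is arbitrary, $\Pr(Y_n<1-7\eta)\to0$ for every $\eta$. Moreover, $\mathrm EY_n^-\le\mathrm E(\mathrm{BF}_{10})/A_n=1/A_n$. Hence $\mathrm E(1-Y_n)^+\to0$. It remains to show that $\limsup_n\mathrm EY_n\le1$.

Lemma 2.1.1 of Jacobsen et al. (2026) states that every $\varepsilon$-private release satisfies
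$$
\mathrm{KL}(Q_P\|Q_R)\le n\{\varepsilon\,\mathrm{TV}(P,S)+\mathrm{KL}(S\|R)\}\qquad\text{for all }P,R,S. \tag{S.8}
$$
Put $w=\sqrt{p_\theta/p_0}-1$. Quadratic mean differentiability gives, for every $\zeta>0$,
$$
Pw=-\tfrac18|\theta|^2+o(|\theta|^2),\qquad Pw^2=\tfrac14|\theta|^2+o(|\theta|^2),\qquad P(w^21_{|w|>\zeta})=o(|\theta|^2).
$$
Let $S$ be $P$ conditioned on $V=\{w\ge-\frac12\}$. Then $\mathrm{TV}(P,S)=P(V^c)=o(|\theta|^2)$. On $V$, the remainder $\log(1+w)-w+w^2/2$ is bounded by a multiple of $w^2$, and is $o(w^2)$ as $w\to0$. Consequently
$$
\mathrm{KL}(S\|P_\theta)=-\log P(V)-\frac{2P\{1_V\log(1+w)\}}{P(V)}=\tfrac12|\theta|^2+o(|\theta|^2).
$$
By (S.8), there is $r'>0$ with $\mathrm{KL}(Q_0\|Q_\theta)\le(1+\eta)n|\theta|^2/2$ for $|\theta|\le r'$. Two applications of Jensen's inequality now give, for large $n$,
$$
\mathrm E\log\mathrm{BF}_{10}\ge\log\int e^{-\mathrm{KL}(Q_0\|Q_\theta)}\,d\Pi_1\ge\log\big\{e^{-(1+\eta)A_n}-e^{-nr'^2/2}\big\}.
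$$
The right side is $-(1+\eta)A_n+o(1)$. Since $\eta$ is arbitrary, $\limsup_n\mathrm EY_n\le1$. Therefore $\mathrm E|Y_n-1|\to0$. ∎

## References

Awan, J., Chen, X. and Molinari, R. (2026). Large-sample Bayesian approximations for privatized data. arXiv:2604.24817.

Barron, A. R. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.

Carota, C. and Parmigiani, G. (1996). On Bayes factors for nonparametric alternatives. *Bayesian Statistics 5*.

Chakraborty, A. and Datta, S. (2024). Differentially private Bayesian tests. arXiv:2401.15502.

Chatterjee, D., Maitra, T. and Bhattacharya, S. (2020). A short note on almost sure convergence of Bayes factors in the general set-up. *Amer. Statist.* 74.

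Doksum, K. A. and Lo, A. Y. (1990). Consistent and robust Bayes procedures for location based on partial information. *Ann. Statist.* 18.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.

Doob, J. L. (1949). Application of the theory of martingales. In *Le calcul des probabilités et ses applications*. CNRS.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.

Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* 34.

Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K. and Ramdas, A. (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* 72.

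Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* 49.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2.

Legramanti, S., Durante, D. and Alquier, P. (2022). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. arXiv:2206.06991.

Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *J. R. Stat. Soc. B* 76.

Miller, J. W. and Dunson, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* 114.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.

Peña, V. and Barrientos, A. F. (2021). Differentially private methods for managing model uncertainty in linear regression models. arXiv:2109.03949.

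Peña, V. and Barrientos, A. F. (2022). Differentially private hypothesis testing with the subsampled and aggregated randomized response mechanism. arXiv:2208.06803.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Williams, O. and McSherry, F. (2010). Probabilistic inference and differential privacy. *NIPS*.
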